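# Identification and Root-n Estimation of Causal Models with Continuous Unobservables When Self-Reports Are Sometimes True

Claude

*Autonomous unpublished manuscript*

## Abstract

Two conditionally independent self-reports of an unobserved covariate $U$, one affected by the treatment and one by the outcome, can identify a complete causal model when $U$ has finitely many values. This paper treats a continuous, bounded $U$ of any finite dimension, with a treatment and an outcome that take finitely many values. Each report equals $U$ with an unknown positive probability and otherwise follows an unknown bounded density. We assume overlap and an invertibility condition, which holds whenever truthful answers are more likely than not. A linear integral equation then identifies the model if the conditional odds ratios of the outcome have no mass point. If the densities are smooth and the odds ratios separate the values of $U$ at a linear rate, the average treatment effect has a root-$n$ consistent, asymptotically normal estimator. When the densities of misreports are bounded away from zero, the identification condition is also necessary, and an explicit integral decides whether the efficiency bound is finite.

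## 1 Introduction

Consider an outcome $Y$ that depends on an observed variable $X$, such as a treatment, and on a variable $U$ that is missing from the sample. The joint distribution $f_{Y,X,U}$ describes this causal model completely. It gives the causal effect for each type,

$$CE(U)=E(Y\mid X=1,U)-E(Y\mid X=0,U),$$

and hence the average treatment effect, $ATE=E[CE(U)]$.

Hu (2021) proposes to recover this distribution by asking people about $U$ twice. The first report $Z$ may be influenced by $X$. The second report $W$, collected after the outcome, may be influenced by $Y$. When $U$, $W$ and $Z$ have the same finite support, the model is identified by diagonalizing a product of four observed matrices. That paper suggests that the argument extends to a continuous $U$, and it does not develop an estimator.

Many unobservables, such as wealth, hours of effort or a subjective probability, are continuous. The matrices then become operators whose inverses are typically unbounded, and the eigenvalues leave no gaps. It is not clear that a sample can reveal even the ATE with useful precision.

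This paper uses a feature that sets self-reports apart from other proxies: some of them are exactly right. The chance of a truthful answer may be small and unknown, and it may depend on $U$ and on the treatment or outcome. The distribution of false answers is also unknown. We keep Hu's conditional independence, let $X$ and $Y$ be finite, and assume bounded densities, overlap and invertibility of the observed operators. There are three results.

- **Identification.** The complete model is identified, on the true scale of $U$, if the conditional odds ratios have no mass point. They need not be one-to-one, so a binary treatment and outcome suffice for a $U$ of any dimension. When misreport densities are bounded away from zero, the condition is also necessary.
- **Estimation.** If the densities are smooth and the odds ratios separate types at a linear rate, the complete model is estimable at a polynomial rate and the ATE at the rate $n^{-1/2}$.
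- **Efficiency.** When misreport densities are bounded away from zero, a smooth functional of $f_{Y,X,U}$ has a finite efficiency bound exactly when an explicit kernel is square integrable. For binary $X$ and $Y$, our estimator attains the bound under the conditions of the second result. Yet in those same models the share of truthful respondents has no regular root-$n$ estimator.

The finite model builds on Hu (2008), Carroll, Chen and Hu (2010) and Hu and Shum (2012). It also appears in Allman et al. (2015, Theorem 4). For continuous unobservables, Hu and Schennach (2008), Hu and Shum (2012) and Deaner (2023) work under completeness assumptions, and we do not use their theorems. Guo et al. (2026) derive influence functions in proxy models, but establish the required weights only for finite latent support and leave the continuous case open. Proximal causal inference (Miao et al., 2018; Cui et al., 2024) estimates the ATE under conditions on bridge functions. Its standard assumptions exclude a proxy affected by the outcome, and it does not recover the complete model.

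The closest precedent for our assumption is An and Hu (2012). They note that validation studies find a point mass at zero error, and show that this makes the recovery of a latent density well posed, given the error distribution. Related contamination models appear in Horowitz and Manski (1995) and Kapteyn and Ypma (2007). Here both error distributions must be learned along with the causal model. Our identifying equation resembles the one Friedrichs (1948) uses for perturbations of a continuous spectrum.

Section 2 sets up the model, Section 3 treats identification, and Section 4 treats estimation. Section 5 covers a second survey procedure and Section 6 concludes. Proofs are in the Appendix.

## 2 A Self-Report Approach with Truthful Answers

Let $S=(Y,X)$ take values in $\mathcal S=\mathcal Y\times\mathcal X$, where $\mathcal Y$ and $\mathcal X$ are finite sets of reals containing 0 and 1. The variables $U$, $W$ and $Z$ take values in $\mathcal U=[0,1]^k$.

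A survey *procedure* specifies what each report may depend on. It is a pair of onto maps $i:\mathcal S\to\mathcal I$ and $j:\mathcal S\to\mathcal J$. The *benchmark* procedure of Hu (2021) has $i(y,x)=y$ and $j(y,x)=x$. When $s$, $i$ and $j$ appear in one formula, $i$ means $i(s)$ and $j$ means $j(s)$.

**Assumption 1 (Conditional independence)** *Given $(S,U)$, the reports $W$ and $Z$ are independent. The conditional distribution of $W$ depends only on $(i(S),U)$, and that of $Z$ only on $(j(S),U)$.*

For the benchmark, this is Assumption 1 of Hu (2021).

**Assumption 2 (Overlap and truthful answers)** *The pair $(S,U)$ has a density $p_s(u)$ that is bounded and bounded away from zero. There are bounded functions $a_i,c_j\ge0$ such that*

$$P(W\in dw\mid s,u)=\frac{\delta_u(dw)+a_i(w,u)\,dw}{\ell_i(u)},\qquad P(Z\in dz\mid s,u)=\frac{\delta_u(dz)+c_j(z,u)\,dz}{\nu_j(u)},$$

*where $\delta_u$ is the point mass at $u$, $\ell_i(u)=1+\int a_i(w,u)\,dw$ and $\nu_j(u)=1+\int c_j(z,u)\,dz$.*

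The reports are truthful with probabilities $1/\ell_i(u)$ and $1/\nu_j(u)$. False answers may be biased in any direction, and the researcher is not told which answers are true.

With probability one, the reports agree only if both are true. In cell $s$, agreeing respondents therefore have density

$$q_s(u)=\frac{p_s(u)}{\ell_i(u)\nu_j(u)},\tag{1}$$

and disagreeing respondents have density

$$m_s(w,z)=a_i(w,z)q_s(z)+q_s(w)c_j(z,w)+\int a_i(w,u)q_s(u)c_j(z,u)\,du.\tag{2}$$

Both densities are observed. We index models by $\theta=(a,c,q)$, subject to the total mass condition $\sum_s\int q_s\ell_i\nu_j=1$.

Keeping only the agreeing respondents does not solve the problem, because (1) reweights them by unknown functions of the treatment, the outcome and $U$. Those weights have to be recovered from the people who disagree with themselves.

## 3 Nonparametric Identification

We identify a kernel with its integral operator on $L^2(\mathcal U)$ and write $*$ for the adjoint. The symbol $\|\cdot\|$ is the $L^2$ norm of a function or kernel, and $|\cdot|$ is the Euclidean norm. Let $D_s$ be multiplication by $q_s$, and define

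$$L_i=I+a_i,\qquad N_j=I+c_j,\qquad M_s=D_s+m_s.$$

The operator $M_s$ is observed, and (2) says that

$$M_s=L_iD_sN_j^*.\tag{3}$$

**Assumption 3 (Invertibility)** *Each $M_s$ is injective.*

By the Fredholm alternative, this holds exactly when every $L_i$ and $N_j$ has a bounded inverse. It is automatic if all truthful-answer probabilities exceed one half. In that case $\int a_i(w,u)\,dw<1$, so $a_i$ strictly reduces the $L^1$ norm of every nonzero function, and so does $c_j$. It is also typical when truthful answers are rare, since $I+ta_i$ is singular only for a discrete set of $t$. An example in the Appendix shows that the assumption cannot simply be dropped.

Equation (3) gives $L_iD_s=M_s(N_j^*)^{-1}$. Since $D_s$ is observed, this is linear in the unknown operators. The kernels $\alpha_i=a_i$ and $\eta_j=(N_j^*)^{-1}-I$ thus solve

$$\alpha_i(w,z)q_s(z)-q_s(w)\eta_j(w,z)-\int m_s(w,v)\eta_j(v,z)\,dv=m_s(w,z),\qquad s\in\mathcal S.\tag{4}$$

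Uniqueness is governed by a finite matrix. For each $(w,z)$, define $G_{wz}:\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal J}\to\mathbb R^{\mathcal S}$ by

$$[G_{wz}(b,e)]_s=q_s(z)\,b_i+q_s(w)\,e_j,\qquad \sigma(w,z)=\min_{|(b,e)|=1}|G_{wz}(b,e)|.$$

**Assumption 4 (Separation)** *$\sigma(w,z)>0$ for almost every $(w,z)$.*

To interpret this for the benchmark, let $R(u)$ be the vector of conditional odds ratios

$$R_{yx}(u)=\frac{f(y\mid x,u)\,f(0\mid 0,u)}{f(y\mid 0,u)\,f(0\mid x,u)}=\frac{q_{yx}(u)\,q_{00}(u)}{q_{y0}(u)\,q_{0x}(u)},\qquad y\ne0,\ x\ne0,$$

where $f=f_{Y|X,U}$. The second equality is the familiar invariance of odds ratios to selection on rows and columns.

**Lemma 1** *In the benchmark, under Assumptions 1 and 2, there is a constant $C$, depending only on $\mathcal S$ and the bounds on $q$, such that*

$$C^{-1}|R(w)-R(z)|\le\sigma(w,z)\le C|R(w)-R(z)|.$$

*Hence Assumption 4 holds if and only if $R(U)$ has no mass point.*

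The odds ratios are the eigenvalues in Hu's decomposition, where they must be distinct across types. Here an entire level surface of types may share one value. We can now state the identification result.

**Theorem 1** *Suppose that Assumptions 1–3 hold.*

*(i) Under Assumption 4, system (4) has exactly one square-integrable solution. The distribution of $(W,Y,Z,X)$ then determines that of $(W,Y,Z,X,U)$ among all models satisfying Assumptions 1 and 2.*

*(ii) Suppose that Assumption 4 fails and that all $a_i,c_j$ are bounded away from zero. Then a continuum of models satisfy Assumptions 1–3, generate the same observed distribution, and have different distributions $f_{Y,X,U}$.*

**Proof:** See Appendix.

Part (i) is constructive. One solves (4) for $a$ and $c$, and then sets $p_s=q_s\ell_i\nu_j$. No ordering assumption is needed, because truthful answers fix the scale of $U$.

## 4 Estimation and Efficiency

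We observe i.i.d. copies $O_1,\dots,O_n$ of $O=(W,Z,S)$. The target is

$$\tau(\theta)=\int F(p(u),u)\,du,\tag{5}$$

where $F$ is twice continuously differentiable on $(0,\infty)^{\mathcal S}\times\mathcal U$. Examples are the ATE, the moments of $CE(U)$, and averages of $CE(U)$ with smooth weights in $U$. The effect on the treated is a ratio of two such targets. Put

$$\phi_s(u)=\frac{\partial F}{\partial p_s}(p(u),u).$$

Up to centering, $\phi_S(U)$ is the influence function we would use if $U$ were observed.

**Assumption 5 (Smoothness and linear separation)** *For a known integer $\beta\ge k+2$ and a known $B$, the model belongs to the set $\Theta$ of models such that:*

*(i) the functions $a_i,c_j,q_s$ and their derivatives up to order $\beta-1$ are bounded by $B$ and are $B$-Lipschitz;*

*(ii) $q_s\ge1/B$, and $L_i^{-1}$ and $N_j^{-1}$ exist and have operator norm at most $B$;*

*(iii) $\sigma(w,z)\ge|w-z|/B$ for all $w,z$.*

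This implies Assumptions 3 and 4. For binary $X,Y$ and scalar $U$ in the benchmark, part (iii) asks that the odds ratio have a derivative bounded away from zero. A logit model with a nonzero interaction between $X$ and $U$ is an example.

Even under Assumption 5, the inverse problem is singular, because $\sigma(u,u)=0$. The data can barely distinguish a small error in the first report from a small error in the second. However, moving such errors between the reports changes $\ell$ and $\nu$ in opposite directions and leaves $p=q\ell\nu$ almost unchanged. The following influence function exploits this cancellation.

Define $g(w,z)\in\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal J}$ by requiring, for all $(b,e)$,

$$g(w,z)\cdot(b,e)=\sum_s\ell_i(w)\nu_j(z)\big[\phi_s(z)q_s(z)b_i+\phi_s(w)q_s(w)e_j\big].\tag{6}$$

Wherever $\sigma(w,z)>0$, let

$$H(w,z)=G_{wz}\big(G_{wz}^TG_{wz}\big)^{-1}g(w,z)\in\mathbb R^{\mathcal S},\tag{7}$$

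so that $G_{wz}^TH=g$. When $H$ is square integrable, define the kernel $\psi_s=(L_i^*)^{-1}H_sN_j^{-1}$ and the function

$$\begin{aligned}\psi_s^0(u)={}&\phi_s(u)\ell_i(u)\nu_j(u)-\int\psi_s(w,u)a_i(w,u)\,dw-\int\psi_s(u,z)c_j(z,u)\,dz\\&-\iint\psi_s(w,z)a_i(w,u)c_j(z,u)\,dw\,dz.\end{aligned}\tag{8}$$

Set $\psi_\theta(O)=\psi_S^0(W)$ if $W=Z$, and $\psi_\theta(O)=\psi_S(W,Z)$ otherwise. Write $\bar\psi_\theta=\psi_\theta-E_\theta\psi_\theta$.

The estimator is a one-step correction with sample splitting, as in Schick (1986) and Chernozhukov et al. (2018).

1. Estimate $q$ and $m$ by orthogonal series $\check q$ and $\check m$. Use polynomials of degree below $\beta$ on a grid with $\lceil n^{1/(2\beta+2k)}\rceil$ intervals per coordinate.
2. Let $\hat\theta$ be a measurable minimizer of $\|q-\check q\|+\|m(\theta)-\check m\|$ over $\Theta$.
3. Split the sample in halves. Let $\hat\theta_{-t}$ be the estimate from the half that excludes observation $t$, and put

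$$\hat\tau=\frac1n\sum_{t=1}^n\Big[\tau(\hat\theta_{-t})+\bar\psi_{\hat\theta_{-t}}(O_t)\Big].\tag{9}$$

**Theorem 2** *Under Assumptions 1, 2 and 5, the following hold uniformly over $\Theta$.*

*(i) With $\hat p$ the density implied by $\hat\theta$,*

$$E\|\hat\theta-\theta\|^2+E\|\hat p-p\|^2\le C\,n^{-\beta^2/((\beta+k)(\beta+1))}.$$

*(ii) The function $\psi_\theta$ is bounded, and*

$$\sqrt n\;E\Big|\hat\tau-\tau(\theta)-\frac1n\sum_{t=1}^n\bar\psi_\theta(O_t)\Big|\to0.$$

*Consequently, at each $\theta\in\Theta$, $\sqrt n(\hat\tau-\tau)$ converges in distribution to $N(0,\operatorname{Var}\psi_\theta)$. The sample variance of the summands in (9) estimates this variance consistently.*

**Proof:** See Appendix.

We next ask when the root-$n$ rate is possible at all, following the approach of van der Vaart (1991). A *path* through $\theta$ moves in a bounded direction $(\dot a,\dot c,\dot q)$ and rescales $q$ to keep the total mass at one. The *efficiency bound* is the supremum of the Cramér–Rao bounds of these paths. By the convolution theorem (van der Vaart, 1998, Theorem 25.20), the limit law of a regular root-$n$ estimator has variance at least this bound. If the bound is infinite, no such estimator exists.

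**Theorem 3** *Suppose that Assumptions 1–4 hold and that all $a_i,c_j$ are bounded away from zero. The efficiency bound for (5) is finite if and only if*

$$\iint|H(w,z)|^2\,dw\,dz<\infty.$$

*If it is finite and $|\mathcal S|=|\mathcal I|+|\mathcal J|$, it equals $\operatorname{Var}\psi_\theta$. The bound is unchanged if only polynomial directions are allowed.*

**Proof:** See Appendix.

The equality $|\mathcal S|=|\mathcal I|+|\mathcal J|$ holds in the benchmark with binary $X$ and $Y$. There $\hat\tau$ is efficient whenever Theorems 2 and 3 both apply. The criterion also yields two impossibility results.

**Corollary 1** *Suppose that the conditions of Theorem 3 hold and that $a,c,q$ are continuously differentiable.*

*(i) If $k\le2$, the efficiency bound for the truthful share $P(W=U)$ is infinite.*

*(ii) In the benchmark with binary $X$ and $Y$, suppose that two interior types $w_0,z_0$ satisfy $R(w_0)=R(z_0)\ne1$, $\nabla R(w_0)\ne0$ and $f(1\mid0,w_0)\ne f(1\mid0,z_0)$. Then the efficiency bound for the ATE is infinite, although the ATE is identified.*

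Part (i) shows that the precision in Theorem 2 cannot come from learning the reporting process equally well. Part (ii) gives Hu's distinct-eigenvalue condition a different role. Identification survives without it, but root-$n$ estimation can fail.

## 5 An Alternative Self-Report Procedure

If the odds ratios do not vary with $U$, Assumption 4 fails in the benchmark. Hu (2021, Section 4) also considers taking both reports before the outcome and letting both depend on $X$. This is the procedure $i(y,x)=j(y,x)=x$. Theorems 1–3 cover it, so we only need to interpret $\sigma$.

**Corollary 2** *For this procedure, under Assumptions 1 and 2, $\sigma(w,z)$ lies between two positive constant multiples of*

$$\min_x\big|f(\cdot\mid x,w)-f(\cdot\mid x,z)\big|.$$

*Hence Assumption 4 holds if and only if, for every $x$, the random vector $f(\cdot\mid x,U)$ has no mass point. If $Y$ is binary, then $|\mathcal S|=|\mathcal I|+|\mathcal J|$.*

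For binary $Y$ and scalar $U$, linear separation now asks that the risk in each treatment group have a derivative in $u$ bounded away from zero. This permits a constant odds ratio and a treatment with no effect.

## 6 Summary

A positive probability of truthful reporting turns the eigenvalue problem of the self-report approach into a linear equation. Under overlap, invertibility and separation, this equation identifies a complete causal model with a continuous unobservable. With smoothness and linear separation, average effects can be estimated at the parametric rate. When misreport densities are bounded away from zero, the conditions for identification and for a finite efficiency bound are exact.

Three questions remain. First, exact agreement must come from truthfulness, so copying an earlier answer and heaping at round numbers are excluded. Second, we treat only finite $X$ and $Y$. Third, we do not claim that the rate in Theorem 2(i) is optimal, and we do not study how to compute $\hat\theta$ quickly.

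## 7 Appendix

We use two facts throughout. If $K$ is a bounded kernel and $I+K$ is invertible, then

$$(I+K)^{-1}-I=-K+K(I+K)^{-1}K$$

is a bounded kernel. Its bound depends only on $\sup|K|$ and the norm of the inverse. Also, composing $K$ on either side with multiplication by a function $h$ gives a kernel of norm at most $\sup|K|\,\|h\|$.

For kernels $b_i,e_j$, we write $G(b,e)$ for the result of applying $G_{wz}$ pointwise. As an operator, $[G(b,e)]_s=b_iD_s+D_se_j$.

**Proof of Lemma 1:** Put $r_{yx}=q_{yx}(z)/q_{yx}(w)$ and

$$\Delta_{yx}=[G_{wz}(b,e)]_{yx}/q_{yx}(w)=r_{yx}b_y+e_x.$$

The equations with $y=0$ or $x=0$ give

$$e_x=\Delta_{0x}-r_{0x}b_0,\qquad b_y=(\Delta_{y0}-\Delta_{00}+r_{00}b_0)/r_{y0}.$$

Hence $|(b,e)|\le C(|b_0|+|\Delta|)$. Substituting into the remaining equations gives

$$\Delta_{yx}=\Delta_{0x}+\frac{r_{yx}}{r_{y0}}(\Delta_{y0}-\Delta_{00})+b_0\,r_{0x}\Big(\frac{R_{yx}(z)}{R_{yx}(w)}-1\Big).$$

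Thus $|b_0|\,|R(w)-R(z)|\le C|\Delta|$. Since $R$ is bounded, the lower bound follows.

For the upper bound, take the vector $\xi(w,z)$ with $b_y=r_{00}/r_{y0}$ and $e_x=-r_{0x}$. It has $b_0=1$ and $\Delta_{0x}=\Delta_{y0}=0$, so

$$|G_{wz}\xi|\le C|R(w)-R(z)|.\tag{10}$$

Finally, two independent copies of $R(U)$ coincide with probability zero exactly when $R(U)$ has no mass point. Q.E.D.

**Proof of Theorem 1:** (i) Let $(\alpha,\eta)$ be the difference of two square-integrable solutions of (4). Then

$$\alpha_iD_s=M_s\eta_j=L_iD_sN_j^*\eta_j.$$

The kernels $b_i=L_i^{-1}\alpha_i$ and $e_j=-N_j^*\eta_j$ are square integrable and satisfy $G(b,e)=0$ almost everywhere. Assumption 4 gives $b=e=0$, so $\alpha=\eta=0$.

Any model that satisfies Assumptions 1 and 2 and generates the same data has the same $q$ and $m$. It therefore satisfies Assumption 3 and supplies a solution of (4). So it has the same $a$ and $c$, and by (1) the same $p$.

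(ii) A null vector of $G_{wz}$ with $b=0$ must also have $e=0$. Hence, for some $i_0$, a set of pairs $(w,z)$ of positive measure admits a null vector with $b_{i_0}\ne0$. This set meets some product $E_1\times E_2$ of disjoint boxes in positive measure.

On $E_1\times E_2$, let $(b,e)(w,z)$ be the orthogonal projection of the $i_0$-th unit vector onto $\ker G_{wz}$. Elsewhere set it to zero. These kernels are bounded and measurable. Moreover $b_{i_0}\ge0$, with strict inequality on a set of positive measure. Keep $q$ fixed and put

$$\tilde L_i=L_i(I+\epsilon b_i),\qquad \tilde N_j^*=(I+\epsilon e_j)N_j^*.\tag{11}$$

We have $G(b,e)=0$, and $b_iD_se_j=0$ because the boxes are disjoint. Therefore $\tilde L_iD_s\tilde N_j^*=M_s$. For small $\epsilon$ the new kernels are bounded and positive, so they define a model with the same observed distribution.

For $z\in E_2$, $\tilde\nu_j(z)=\nu_j(z)$ and

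$$\tilde\ell_{i_0}(z)=\ell_{i_0}(z)+\epsilon\int\ell_{i_0}(w)b_{i_0}(w,z)\,dw.$$

By (1), different values of $\epsilon$ give different densities $\tilde p$. Q.E.D.

**An example without invertibility:** Take the binary benchmark with $k=1$. Let $q_{00}=q_{01}=q_{10}=\gamma$ and $q_{11}(u)=\gamma(1+u)$, with $\gamma$ fixed by total mass. Assumption 4 holds.

Let $\chi$ equal $-\sqrt3$ on $[0,1/6)$, $\sqrt3$ on $[1/6,1/3]$, and zero elsewhere. Let all four reporting kernels be $4-\chi(w)\chi(u)$. Then $L_i\chi=0$. Apply (11) with

$$b_i(w,z)=-e_j(w,z)=\frac{\chi(w)\,1\{z\ge2/3\}}{z-w}.$$

Again $b_iD_se_j=0$. The only nonzero component of $G(b,e)$ is $\gamma\chi(w)1\{z\ge2/3\}$, which $L_i$ annihilates. So the observed distribution is unchanged. But $\int b_i(w,z)\,dw>0$ for $z\ge2/3$, so $p$ changes there.

The proof of Theorem 2 uses two lemmas. In Lemma 2 and that proof, constants are uniform over $\Theta$.

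**Lemma 2 (Stability)** *For $\theta,\tilde\theta\in\Theta$, let $\varepsilon=\|\tilde q-q\|+\|\tilde m-m\|$. Then $\|\tilde\theta-\theta\|\le C\varepsilon^{\beta/(\beta+1)}$.*

**Proof:** Put $b_i=L_i^{-1}(\tilde a_i-a_i)$ and $e_j=(\tilde c_j-c_j)^*(\tilde N_j^*)^{-1}$. These are bounded kernels, and (3) gives

$$L_i^{-1}(\tilde M_s-M_s)(\tilde N_j^*)^{-1}=(\tilde D_s-D_s)+[G(b,e)]_s+b_i(\tilde D_s-D_s).$$

By the two facts above, the left side is $\tilde D_s-D_s$ plus a kernel of norm at most $C\varepsilon$. The last term on the right also has norm at most $C\varepsilon$. Hence $\|G(b,e)\|\le C\varepsilon$, and Assumption 5(iii) yields

$$\iint|w-z|^2\,|(b,e)(w,z)|^2\,dw\,dz\le C\varepsilon^2.\tag{12}$$

To remove the weight, let $h$ be a function on $\mathcal U$ with the smoothness in Assumption 5(i), up to a constant. We claim that for every $w$ and $0<r\le1/4$,

$$\int h^2\le Cr^{-2}\int|z-w|^2h(z)^2\,dz+Cr^{2\beta}.\tag{13}$$

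Let $Q_0$ be the part of $\mathcal U$ within distance $r$ of $w$ in the maximum norm. Outside $Q_0$, $h^2\le r^{-2}|z-w|^2h^2$. In each coordinate, one of the intervals $[w_l+r,w_l+2r]$ and $[w_l-2r,w_l-r]$ lies in $[0,1]$. Let $Q_1$ be the product of such intervals.

The Taylor polynomial $T$ of degree $\beta-1$ at $w$ is within $Cr^\beta$ of $h$ on $Q_0\cup Q_1$. After rescaling, equivalence of norms on polynomials gives $\int_{Q_0}T^2\le C\int_{Q_1}T^2$. Hence $\int_{Q_0}h^2\le C\int_{Q_1}h^2+Cr^{2\beta}$, which proves (13).

Since $L_i^{-1}$ acts on the first argument, $b_i(w,\cdot)$ has the required smoothness uniformly in $w$. Likewise $e_j(\cdot,z)$ has it uniformly in $z$. Integrating (13) and using (12) gives

$$\|b\|+\|e\|\le C(\varepsilon/r+r^\beta).$$

Take $r=\varepsilon^{1/(\beta+1)}$. If this exceeds $1/4$ the lemma is trivial, and if $\varepsilon=0$ let $r\to0$. Finally, use $\tilde a_i-a_i=L_ib_i$ and $(\tilde c_j-c_j)^*=e_j\tilde N_j^*$. Q.E.D.

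**Lemma 3 (Derivatives)** *Suppose that Assumptions 1–4 hold. Take any bounded direction, without imposing the mass condition, and write it as $\dot a_i=L_ib_i$, $\dot c_j^*=e_jN_j^*$ and $\dot q$. Then*

$$\dot m_s=L_i[G(b,e)]_sN_j^*+\big(L_i\dot D_sN_j^*-\dot D_s\big),\tag{14}$$

$$\dot\tau=\sum_s\int\phi_s\dot p_s=\sum_s\int\phi_s\ell_i\nu_j\dot q_s+\iint g\cdot(b,e).\tag{15}$$

*If $H$ is square integrable, then also*

$$\sum_s\Big(\int\psi_s^0\dot q_s+\iint\psi_s\dot m_s\Big)=\sum_s\int\phi_s\dot p_s.\tag{16}$$

**Proof:** Differentiating (3) gives (14). Since $\ell_i=L_i^*1$ and $\nu_j=N_j^*1$,

$$\dot\ell_i(z)=\int\ell_i(w)b_i(w,z)\,dw,\qquad \dot\nu_j(w)=\int e_j(w,z)\nu_j(z)\,dz.$$

Differentiating $p_s=q_s\ell_i\nu_j$ and using (6) gives (15).

For (16), note that $L_i^*\psi_sN_j=H_s$. The first term of (14) therefore contributes

$$\iint H\cdot G(b,e)=\iint g\cdot(b,e).$$

By (8), the terms in $\dot q$ add up to $\sum_s\int\phi_s\ell_i\nu_j\dot q_s$. Q.E.D.

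**Proof of Theorem 2:** (i) By (2), $m_s$ has the smoothness in Assumption 5(i), up to a constant. With $J$ intervals per coordinate, the series estimators have squared bias $O(J^{-2\beta})$ and integrated variance $O(J^{2k}/n)$. Their mean squared error is thus $O(n^{-\beta/(\beta+k)})$.

The set $\Theta$ is compact in the supremum norm by the Arzelà–Ascoli theorem, so a measurable minimizer exists. By the triangle inequality, the quantity $\varepsilon$ of Lemma 2 for the pair $(\hat\theta,\theta)$ is at most $2(\|\check q-q\|+\|\check m-m\|)$. Lemma 2 and Jensen's inequality give the rate for $\hat\theta$. The rate for $\hat p$ follows because $\|\tilde p-p\|\le C\|\tilde\theta-\theta\|$ on $\Theta$.

Since $\beta+k\le2\beta-2$, we have $(\beta+k)(\beta+1)<2\beta^2$. Therefore, uniformly over $\Theta$,

$$E\|\hat\theta-\theta\|^2=o(n^{-1/2}).\tag{17}$$

(ii) We first show boundedness. Let $H_s^0(w,z)=\ell_i(w)\nu_j(z)\phi_s(z)$. By (6),

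$$(g-G_{wz}^TH^0)\cdot(b,e)=\sum_s\ell_i(w)\nu_j(z)q_s(w)\,[\phi_s(w)-\phi_s(z)]\,e_j.$$

The functions $\phi_s$ are uniformly Lipschitz, so $|g-G_{wz}^TH^0|\le C|w-z|$. The matrix $G(G^TG)^{-1}G^T$ is an orthogonal projection, and $G(G^TG)^{-1}$ has norm $1/\sigma$. Hence

$$|H|\le|H^0|+C|w-z|/\sigma(w,z)\le C.$$

The inverses of $L_i$ and $N_j$ are the identity plus bounded kernels, so $\psi_s$ and $\psi_s^0$ are bounded too.

We next show continuity. On the compact set $\Theta$, convergence in $L^2$ is equivalent to uniform convergence. If $\theta_l\to\theta$, then $H$ converges boundedly at every $w\ne z$, and the inverse operators converge in norm. So $\psi_s$ and $\psi_s^0$ converge in $L^2$. The observed densities are uniformly bounded. By compactness there is therefore a bounded function $\omega$, tending to zero at zero, with

$$E_\theta\big(\bar\psi_{\tilde\theta}-\bar\psi_\theta\big)^2\le\omega(\|\tilde\theta-\theta\|)\quad\text{on }\Theta\times\Theta.\tag{18}$$

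We now bound the remainder. Hold $\psi$ and $\phi$ at their values under $\theta$. For any bounded $\theta'=(a',c',q')$, define

$$\Lambda(\theta')=\sum_s\Big(\int\psi_s^0q_s'+\iint\psi_s\,m_s(\theta')-\int\phi_s\,q_s'\ell_i'\nu_j'\Big).$$

This is affine in $a'$, affine in $c'$ and linear in $q'$. By (16), its derivative vanishes at $\theta$. Taking the direction $(0,0,q)$ also gives $\Lambda(\theta)=0$.

Every term in the expansion of $\Lambda(\theta')$ around $\theta$ thus contains at least two of the differences $a'-a$, $c'-c$ and $q'-q$. For $\theta'\in\Theta$ all other factors are bounded, so the Cauchy–Schwarz inequality gives $|\Lambda(\theta')|\le C\|\theta'-\theta\|^2$. A second-order Taylor expansion of $F$ then yields

$$\big|\tau(\theta')-\tau(\theta)-E_{\theta'}\bar\psi_\theta\big|\le C\|\theta'-\theta\|^2.\tag{19}$$

Finally, let $\mathbb P$ be the average over one half of the sample, and let $\hat\theta$ come from the other half. Then

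$$\tau(\hat\theta)+\mathbb P\bar\psi_{\hat\theta}-\tau(\theta)-\mathbb P\bar\psi_\theta=\big[\tau(\hat\theta)+E_\theta\bar\psi_{\hat\theta}-\tau(\theta)\big]+(\mathbb P-E_\theta)\big(\bar\psi_{\hat\theta}-\bar\psi_\theta\big).$$

Apply (19) with $(\theta,\theta')$ replaced by $(\hat\theta,\theta)$. By (17), the bracket has expected absolute value $o(n^{-1/2})$. Conditioning on $\hat\theta$ and using (18), the last term has second moment $o(1/n)$. Both bounds are uniform, and averaging the two halves proves (ii). The central limit theorem gives normality, and (18) gives consistency of the sample variance. Q.E.D.

**Proof of Theorem 3:** The densities $q_s$ and $m_s$ are bounded above and away from zero. Every path is therefore differentiable in quadratic mean, with information

$$\mathcal F=\sum_s\Big(\int\dot q_s^2/q_s+\iint\dot m_s^2/m_s\Big).$$

Here $\dot q$ includes the rescaling. By (14) and the invertibility of $L_i$ and $N_j$, $\mathcal F$ lies between two positive multiples of $\|\dot q\|^2+\|G(b,e)\|^2$. Since $g\cdot(b,e)=H\cdot G(b,e)$, equation (15) shows that $\dot\tau^2/\mathcal F$ is bounded if $H$ is square integrable.

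Conversely, suppose that $H$ is not square integrable. For $\rho>0$, take the bounded direction

$$(b,e)=(G^TG)^{-1}g\;1\{\sigma>\rho\},\qquad \dot q=0.$$

Then

$$\iint g\cdot(b,e)=\|G(b,e)\|^2=\iint_{\sigma>\rho}|H|^2=:Q_\rho,$$

and $Q_\rho\to\infty$ as $\rho\to0$. Restoring total mass replaces $\dot q$ by a multiple of $q$ of order $Q_\rho^{1/2}$. Thus $\dot\tau=Q_\rho+O(Q_\rho^{1/2})$ and $\mathcal F=O(Q_\rho)$, so the bound is infinite.

Now suppose that $H$ is square integrable and $G_{wz}$ is a square matrix. It is invertible almost everywhere, so the kernels $G(b,e)$ with bounded $(b,e)$ are dense in $L^2$. By (14), the scores are then dense among all square-integrable functions of $O$ with mean zero. By (16), $\dot\tau$ is the covariance of $\psi_\theta$ with the score. The supremum of $\dot\tau^2/\mathcal F$ is therefore $\operatorname{Var}\psi_\theta$.

Both $\dot\tau$ and the score are continuous in the $L^2$ norm of the direction. Polynomials are dense in $L^2$, which gives the last claim. Q.E.D.

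**Proof of Corollary 1:** For any nonzero vector $\xi$, the relation $G^TH=g$ gives

$$|H|\ge|g\cdot\xi|/|G\xi|.\tag{20}$$

(i) We have $P(W=U)=\sum_s\int q_s\nu_j$. Its derivative has the form (15), with $\nu_j$ as the coefficient of $\dot q_s$ and with

$$g\cdot(b,e)=\sum_sq_s(w)\nu_j(z)e_j.$$

The finiteness criterion in Theorem 3 used only this form and the boundedness of the coefficients, so it applies. Take $\xi$ with all $b_i=1$ and all $e_j=-1$. Then $|G\xi|=|q(z)-q(w)|\le C|w-z|$, while $|g\cdot\xi|$ is bounded away from zero. By (20), $|H|\ge C^{-1}|w-z|^{-1}$, which is not square integrable for $k\le2$.

(ii) Write $\mu_x(u)=f(1\mid x,u)$ and $\pi_x(u)=P(X=x\mid U=u)$. For the ATE,

$$\phi_{yx}=\mu_1-\mu_0+(2x-1)(y-\mu_x)/\pi_x.$$

Take the vector $\xi=(b,e)$ of (10). At $(w_0,z_0)$ it is a null vector of $G$, so (6) gives

$$g\cdot\xi=\sum_{y,x}\kappa_{yx}\,[\phi_{yx}(z_0)-\phi_{yx}(w_0)],\qquad \kappa_{yx}=\ell_y(w_0)\nu_x(z_0)q_{yx}(z_0)\,b_y>0.$$

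Rescale $\kappa$ to sum to one. By (1) and $G\xi=0$, there are positive numbers $\zeta_y$ and $\zeta_x'$ with

$$\kappa_{yx}=\zeta_y\,p_{yx}(z_0)=\zeta'_x\,p_{yx}(w_0).$$

Under $\kappa$, the mean of $y$ given $x$ is thus $\mu_x(w_0)$. Put $\kappa_x=\kappa_{0x}+\kappa_{1x}$, $\pi_x=\pi_x(z_0)$ and $\Delta_x=\mu_x(w_0)-\mu_x(z_0)$. Substitution gives

$$\sum_{y,x}\kappa_{yx}\,[\phi_{yx}(z_0)-\phi_{yx}(w_0)]=(\kappa_1-\pi_1)\Big(\frac{\Delta_1}{\pi_1}+\frac{\Delta_0}{\pi_0}\Big).$$

Both $\Delta_0$ and $\Delta_1$ have the sign of $\zeta_1-\zeta_0$, and $\Delta_0\ne0$ by hypothesis. Also, $\kappa_x/\pi_x$ is proportional to $\zeta_0+(\zeta_1-\zeta_0)\mu_x(z_0)$. This differs across $x$ because $R(z_0)\ne1$, so $\kappa_1\ne\pi_1$. Hence $g\cdot\xi\ne0$ at $(w_0,z_0)$.

By continuity, (10) and (20), $|H|\ge C^{-1}|R(w)-R(z)|^{-1}$ almost everywhere near that point. Since $\nabla R(w_0)\ne0$, we can use $R(w)$ as a local coordinate. The integral of $|H|^2$ over $w$ then diverges for almost every $z$ near $z_0$. Q.E.D.

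**Proof of Corollary 2:** The matrix $G_{wz}$ is block diagonal in $x$. The two columns of block $x$ are the probability vectors $v=f(\cdot\mid x,z)$ and $v'=f(\cdot\mid x,w)$, multiplied by numbers bounded above and away from zero.

Summing coordinates gives $|b+e|\le C|bv+ev'|$. Since $bv+ev'=(b+e)v+e(v'-v)$, it follows that $|e|\,|v-v'|\le C|bv+ev'|$. The same bound holds for $b$ by symmetry. This proves the lower bound, and $(b,e)=(1,-1)$ gives the upper bound. The statement about mass points follows as in Lemma 1. For binary $Y$, both $|\mathcal S|$ and $|\mathcal I|+|\mathcal J|$ equal $2|\mathcal X|$. Q.E.D.
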